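# Exact Linear Programming Duality for a Discounted Dynamic Program with Countably Many Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** Heilmann (1979) attached to a bounded discounted dynamic program on standard Borel spaces a pair of linear programs without duality gap, the dual variables being finitely additive. We prove a duality theorem for σ-additive measures, that is, for policies, under countably many side constraints. The state space is any measurable space and the action space is standard Borel. The reward and constraint functions are measurable and bounded by multiples of one weight function, which the admitted policies must integrate. No continuity, compactness or Slater condition is used. When the primal cone is closed up under limits of increasing sequences, the primal value equals the constrained optimum and is attained if finite. Each model needs only countably many closure steps, but no countable ordinal suffices for all models, even with one constraint.

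For bounded rewards and a capacity constraint on an image of the occupation measure, we also determine the value of the ordinary primal program with bounded multipliers. It is the optimum under violations that vanish in total variation. If every decision uses finitely many resources and an idle action is always available, ordinary integrable multipliers exist and leave no gap.

## 1. The Decision Model with Side Constraints

Let $(S,\mathfrak S)$ be a measurable space of states and $(A,\mathfrak A)$ a standard Borel space (SB-space) of actions. The set $D\in\mathfrak S\otimes\mathfrak A$ of admissible pairs carries the trace σ-algebra and contains the graph of a measurable map $a_0:S\to A$. We are given an initial distribution $p$, a transition probability $q$ from $D$ to $S$, and a discount factor $\beta\in(0,1)$.

A *policy* is a transition probability $\pi$ from $S$ to $A$ that is concentrated on the sections $D_s$. Its state-action process $(\zeta_n,\alpha_n)$ has the occupation measure
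$$\nu_\pi=\sum_{n\ge1}\beta^{n-1}P_\pi\big((\zeta_n,\alpha_n)\in\cdot\,\big),$$
of total mass $1/(1-\beta)$. Let $E$ be the space of bounded measurable functions on $S$. For $u\in E$ put
$$Lu(s,a)=u(s)-\beta\int q(s,a,dt)\,u(t),\qquad L_0u=Lu-(1-\beta)\int u\,dp .$$
Note that $L_0$ vanishes on constants. For SB-spaces $S$ the next lemma is [10], Theorem 6 and Lemma 9.

**Lemma 1.** *A finite measure $\nu$ on $D$ is the occupation measure of a policy if and only if*
$$\int Lu\,d\nu=\int u\,dp,\qquad u\in E. \tag{1.1}$$

*Proof.* Let $m$ be the marginal of $\nu$ on $S$. Then (1.1) says $m=p+\beta\,\nu q$, which for $\nu_\pi$ follows by shifting the summation index. Conversely, since $A$ is an SB-space, $\nu=m\otimes\pi$ for a transition probability $\pi$. On the $m$-null set where $\pi(s,D_s)<1$, replace $\pi(s,\cdot)$ by the unit mass at $a_0(s)$. Iterating $m=p+\beta\,m(\pi q)$ gives $m=\sum_{n\ge0}\beta^np(\pi q)^n$. Hence $\nu=\nu_\pi$. ∎

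History-dependent policies also satisfy (1.1), so nothing is lost by omitting them.

Fix a measurable weight $w:D\to[1,\infty)$. Let $F$ be the space of measurable $g:D\to\mathbb R$ with $g/w$ bounded, and let $\Pi$ be the set of policies with $\int w\,d\nu_\pi<\infty$. No relation between $w$ and $q$ is required. Let $r\in F$, and let $c_j\in F$ and $d_j\in\mathbb R$ for $j$ in a countable, possibly empty, set $J$. The problem is to maximize $V_\pi=\int r\,d\nu_\pi$ over $\pi\in\Pi$ subject to $\int c_j\,d\nu_\pi\le d_j$ for all $j$. By Lemma 1 this is the following program for measures $\nu$ with $\int w\,d\nu<\infty$:

$$\text{(D}^*)\qquad \int r\,d\nu=\text{Max!},\qquad (1.1),\qquad \int c_j\,d\nu\le d_j\quad(j\in J).$$

Its value is denoted by $\tau^*$, with $\sup\emptyset=-\infty$. For finite $J$, arbitrary real measurable $r$ and $c_j$ are covered by $w=1+|r|+\sum|c_j|$. Then $\Pi$ consists of the policies whose criteria converge absolutely.

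Heilmann [10] treats the case where $S$ is an SB-space, $w=1$ and $J=\emptyset$. He shows that his primal program and its finitely additive dual are solvable with a common value $\tau$, and that $\tau^*\le\tau$. He raises the question of when σ-additive set functions suffice. The later theory for measures works mainly under semicontinuity and compactness conditions; see [12], Chapter 6, and for side constraints [1], [9], [11], [18]. There the constraints are as a rule finite in number, and multipliers come from Slater's condition.

Theorem 5 below needs none of these conditions. Theorems 8 and 11 concern cases where ordinary multipliers suffice, and Section 5 shows that in general they do not. We make no claim that (D\*) is solvable, since this fails already without constraints ([10], Section 5).

## 2. Linear Inequalities on a Standard Borel Space

Let $B(X)$ be the space of bounded measurable functions on $X$. A subset $\mathcal K$ of $B(X)$, or of $F$, is *solid* if it contains with $g$ every function $g'\le g$ of that space. It is a *Fatou set* if it is convex and solid and contains the pointwise limit of each of its increasing sequences, provided this limit lies in the space.

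The following tool is a measurable form of Delbaen's representation theorem for convex functionals on the bounded continuous functions of a Polish space [6], [7]. A related bipolar theorem on σ-compact spaces is due to Bartl and Kupper [2]. We include a proof.

**Theorem 2.** *Let $X$ be an SB-space, $\mathcal K\subset B(X)$ a Fatou set, and $G\subset\mathcal K$ countable and nonempty. If $f\in B(X)$ satisfies*
$$\int f\,d\Lambda\le\sup_{g\in G}\int g\,d\Lambda$$
*for every probability measure $\Lambda$ on $X$, then $f\in\mathcal K$.*

*Proof.* Choose a Polish topology that generates the σ-algebra of $X$ and makes $f$ and all $g\in G$ continuous ([13], 13.11). Embed $X$ in the Hilbert cube, append these functions as further coordinates, and take the closure. This gives a compact metric space $\hat X\supset X$ to which they all extend continuously. Since $X$ is a $G_\delta$ in $\hat X$ ([13], 3.11), there are compact sets $Z_n\uparrow\hat X\setminus X$. For probability measures $\Lambda$ on $\hat X$ put
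$$H(\Lambda)=\sup_{h\in\mathcal C}\int h\,d\Lambda,\qquad\text{where }\ \mathcal C=\{h\in C(\hat X):h|_X\in\mathcal K\}.$$
The function $H$ is weakly lower semicontinuous and bounded below. Every $h\in C(\hat X)\setminus\mathcal C$ has the following two properties.

(a) *There is a probability measure $\Lambda$ with $H(\Lambda)\le\int h\,d\Lambda$.* By solidity, $\mathcal C$ misses the open convex set $U=\{h'\in C(\hat X):h'>h\}$. So a nonzero signed measure separates $\mathcal C$ from $U$, with the larger values on $U$. It is nonnegative because $U$ is stable under addition of nonnegative functions. Normalize it.

(b) *For each $n$ there is a continuous $\varphi\ge1_{Z_n}$ with $h-n\varphi\notin\mathcal C$.* Take continuous functions $\varphi^{(i)}\downarrow1_{Z_n}$. On $X$ we have $h-n\varphi^{(i)}\uparrow h$, so these functions cannot all lie in $\mathcal C$.

Suppose $f\notin\mathcal K$. Then $h_0=f-\delta\notin\mathcal C$ for some $\delta>0$. By (b), choose successively $h_n=h_{n-1}-n\varphi_n\notin\mathcal C$ with $\varphi_n\ge1_{Z_n}$. The sets $\{\Lambda:H(\Lambda)\le\int h_n\,d\Lambda\}$ are compact and decreasing, and by (a) nonempty. A measure $\Lambda$ in their intersection satisfies
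$$n\Lambda(Z_n)\le\int h_0\,d\Lambda-H(\Lambda)<\infty\qquad\text{for all }n .$$
As the $Z_n$ increase, $\Lambda(X)=1$. But $\sup_{g\in G}\int g\,d\Lambda\le H(\Lambda)\le\int f\,d\Lambda-\delta$, contrary to the hypothesis. ∎

## 3. The Linear Programs and the Duality Theorem

The ordinary primal program has variables $v\in E$ and $\lambda_j\ge0$, only finitely many $\lambda_j$ being nonzero:

$$\text{(P)}\qquad \int v\,dp+\sum\lambda_jd_j=\text{Min!},\qquad Lv+\sum\lambda_jc_j\ge r\ \text{ on }D.$$

Let $\mathcal K_0$ be the set of all $g\in F$ such that
$$g\le L_0v+\sum\lambda_j\big(c_j-(1-\beta)d_j\big)$$
for some such pair $(v,\lambda)$. By adding a constant to $v$ one sees that (P) has a feasible pair with objective value $t$ if and only if $r-(1-\beta)t\in\mathcal K_0$.

Let $\mathcal K_{\xi+1}$ consist of those $g\in F$ that are pointwise limits of increasing sequences in $\mathcal K_\xi$, and take unions at limit ordinals. By induction the $\mathcal K_\xi$ form an increasing family of solid convex cones. For solidity, note that $g_n\uparrow g\ge g'$ implies $g_n\wedge g'\uparrow g'$. A countable set of countable ordinals has a countable bound, so $\mathcal K_{\omega_1}$ is the smallest Fatou set containing $\mathcal K_0$. Consider

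$$(\text P_\xi)\qquad t=\text{Min!},\qquad r-(1-\beta)t\in\mathcal K_\xi ,$$

with value $\sigma_\xi$. Thus $(\text P_0)$ is (P). The program $(\text P_1)$ admits sequences of pairs $(v,\lambda)$ with a common objective value $t$, for which the left sides in (P) have a common lower bound in $F$ and a lower limit at least $r$. At every level only pointwise inequalities and limits occur, and no reference is made to policies.

For $w=1$, let (D) be the program (D\*) with nonnegative finitely additive set functions admitted, and let $\tau$ be its value. When the reward is a variable $g$, we write $\sigma_0(g)$ and $\tau^*(g)$.

**Lemma 3.** (i) *If $\nu$ is feasible for* (D\*) *and $g\in\mathcal K_{\omega_1}$, then $\int g\,d\nu\le0$. Hence $\tau^*\le\sigma_\xi$ for all $\xi$.*

(ii) *If $w=1$, then $\tau=\sigma_0$, and* (D) *is solvable when this value is finite.*

*Proof.* (i) The set of $g\in F$ with $\int g\,d\nu\le0$ contains $\mathcal K_0$. By dominated convergence it is a Fatou set.

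(ii) Integrating the inequality in (P) gives $\tau\le\sigma_0<\infty$. Suppose $\sigma_0>-\infty$. Then $\sigma_0(\cdot)$ is finite and sublinear on $F$, so there is a linear functional $\ell\le\sigma_0(\cdot)$ with $\ell(r)=\sigma_0$. It is nonpositive on $\mathcal K_0$, and $\sigma_0(\pm1)\le\pm1/(1-\beta)$ gives $\ell(1)=1/(1-\beta)$. Therefore $\ell$ is positive, $\ell(Lu)=\int u\,dp$, and $\ell(c_j)\le d_j$. The set function $B\mapsto\ell(1_B)$ solves (D). ∎

Next we carry Theorem 2 over to the decision model.

**Theorem 4.** *Let $\mathcal K\subset F$ be a Fatou set with $\mathcal K+L_0u\subset\mathcal K$ for all $u\in E$, and let $G\subset\mathcal K$ be countable and nonempty. If $f\in F$ satisfies*
$$\int f\,d\nu_\pi\le\sup_{g\in G}\int g\,d\nu_\pi\qquad\text{for all }\pi\in\Pi,$$
*then $f\in\mathcal K$.*

*Proof.* First let $S$, and hence $D$, be an SB-space. Take a countable algebra $\mathcal A$ generating $\mathfrak S$, and put
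$$G'=\{g+nL_01_B:\ g\in G,\ n\in\mathbb Z,\ B\in\mathcal A\}\subset\mathcal K .$$
Given a probability measure $\Lambda$ on $D$, let $\nu$ be the multiple of $w^{-1}\Lambda$ with mass $1/(1-\beta)$. Then $\int w\,d\nu<\infty$. If $\int L_01_B\,d\nu\ne0$ for some $B\in\mathcal A$, then $\sup_{g\in G'}\int g\,d\nu=\infty$. Otherwise the marginal of $\nu$ agrees with $p+\beta\,\nu q$ on $\mathcal A$, hence on $\mathfrak S$, and Lemma 1 gives $\nu=\nu_\pi$ with $\pi\in\Pi$. In both cases
$$\int (f/w)\,d\Lambda\le\sup_{g\in G'}\int (g/w)\,d\Lambda .$$
Theorem 2, applied to $\{g/w:g\in\mathcal K\}$, yields $f\in\mathcal K$.

Now let $S$ be arbitrary. There is a countably generated σ-algebra $\mathfrak S_0\subset\mathfrak S$ with these properties:

- $a_0$ is $\mathfrak S_0$-measurable and $D\in\mathfrak S_0\otimes\mathfrak A$;
- $w$, $f$, all $g\in G$, and all $q(\cdot,B)$ with $B\in\mathfrak S_0$ are $\mathfrak S_0\otimes\mathfrak A$-measurable on $D$.

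Indeed, each of these functions involves only countably many sets of $\mathfrak S$. Start with a countable algebra that serves $a_0,D,w,f$ and $G$. Enlarge it to a countable algebra that serves $q(\cdot,B)$ for all $B$ in the previous one, and repeat. By the monotone class theorem, the union of these algebras generates a suitable $\mathfrak S_0$.

Let $\phi:S\to\hat S=\{0,1\}^{\mathbb N}$ generate $\mathfrak S_0$, and put $\Phi(s,a)=(\phi(s),a)$. The factorization lemma for maps into SB-spaces gives Borel objects with $a_0=\hat a_0\circ\phi$, $D=\Phi^{-1}(\hat D)$ and, on $D$,
$$w=\hat w\circ\Phi,\quad f=\hat f\circ\Phi,\quad g=\hat g\circ\Phi\ \ (g\in G),\quad q(x,\phi^{-1}(\cdot))=\hat q(\Phi(x),\cdot).$$
These identities persist if we add the graph of $\hat a_0$ to $\hat D$, and truncate so that $\hat w\ge1$ and each of $\hat f/\hat w$, $\hat g/\hat w$ is bounded. With $\hat p=p\circ\phi^{-1}$ we obtain a model on $\hat S$.

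Each policy $\hat\pi$ of this model defines a policy $\pi(s,\cdot)=\hat\pi(\phi(s),\cdot)$ of the original one. Induction over the stages shows $\nu_{\hat\pi}=\nu_\pi\circ\Phi^{-1}$. Also $(\hat L_0u)\circ\Phi=L_0(u\circ\phi)$. Hence the hypotheses hold in the new model for $\hat f$, the functions $\hat g$, and the Fatou set $\{h\in\hat F:h\circ\Phi\in\mathcal K\}$. The first part gives $f\in\mathcal K$. ∎

**Theorem 5** (duality theorem). *In the model of Section 1 the following holds.*

a) *A function $g\in F$ belongs to $\mathcal K_{\omega_1}$ if and only if $\int g\,d\nu\le0$ for all $\nu$ feasible for* (D\*).

b) *There is a countable ordinal $\xi$ such that $\sigma_\xi=\tau^*$ and, if $\tau^*$ is finite, $(\text P_\xi)$ is solvable.*

*Proof.* a) Necessity is Lemma 3. For sufficiency apply Theorem 4 with $\mathcal K=\mathcal K_{\omega_1}$ and
$$G=\{0\}\cup\{n(c_j-(1-\beta)d_j):n\in\mathbb N,\ j\in J\}.$$
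The supremum in Theorem 4 is then $0$ if $\nu_\pi$ is feasible, and $\infty$ otherwise.

b) By a), $r-(1-\beta)t\in\mathcal K_{\omega_1}$ if and only if $t\ge\tau^*$. If $\tau^*$ is finite, take $t=\tau^*$ and a countable level containing this function. If $\tau^*=-\infty$, take a countable level that serves $t=-1,-2,\dots$. If $\tau^*=\infty$, take $\xi=0$. ∎

As far as values are concerned, this settles when σ-additive set functions suffice.

**Corollary 6.** *Let $w=1$. Then $\tau^*=\tau$ for every bounded measurable reward if and only if the uniform closure of $\mathcal K_0$ is a Fatou set.*

*Proof.* By solidity this closure is $\{g:\sigma_0(g)\le0\}$, and it lies between $\mathcal K_0$ and $\mathcal K_1$. So it is a Fatou set exactly when it equals $\mathcal K_{\omega_1}=\{g:\tau^*(g)\le0\}$. Both functionals decrease by $t$ when $(1-\beta)t$ is subtracted from $g$, so they coincide exactly when these two sets do. Now use Lemma 3(ii). ∎

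*Remark.* Larsson, Ramdas and Ruf ([16], Theorem 2.2) describe the consequences of an arbitrary family of moment constraints by a weak closure. That closure requires nets, and it is defined by means of the feasible measures and their null sets. Theorem 5a) uses only sequences and pointwise operations. Transfinite closure under lower limits is a device familiar from game-theoretic probability [19].

## 4. Existence Theorems for Ordinary Multipliers

In this section $w=1$, so that $r$ is bounded. Let $Y$ be an SB-space of resources and $\mu$ a finite measure on $Y$. Let $k$ be a nonnegative kernel from $D$ to $Y$ with $\sup_xk(x,Y)<\infty$. The side constraint is the *capacity constraint*
$$\nu k\le\mu,\qquad\text{where }\ \nu k(B)=\int k(x,B)\,\nu(dx).$$
It suffices to impose it on a countable algebra $\mathcal B$ generating the σ-algebra of $Y$, so this is a case of Section 1. Its violation in total variation is
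$$e(\nu)=(\nu k-\mu)^+(Y)=\sup_{B\in\mathcal B}\big(\nu k(B)-\mu(B)\big).$$
Write $k\psi(x)=\int k(x,dy)\psi(y)$. The natural primal program has variables $v\in E$ and measurable $\psi:Y\to[0,\infty]$:

$$(\text P^k)\qquad \int v\,dp+\int\psi\,d\mu=\text{Min!},\qquad Lv+k\psi\ge r\ \text{ on }D .$$

Integration shows that its value is at least $\tau^*$.

We use the following consequence of Komlós' theorem [15]. For every bounded sequence $(\psi_n)$ in $L^1(\mu)$ there are finite convex combinations of $\psi_n,\psi_{n+1},\dots$ that converge $\mu$-almost everywhere as $n\to\infty$.

**Lemma 7.** *Let $v,v_n\in E$ and $b\ge0$.*

(i) $L(v\wedge b)\ge\min\{Lv,(1-\beta)b\}$.

(ii) *If $Lv\ge-(1-\beta)b$ on the graph of $a_0$, then $v\ge-b$.*

(iii) *If $(v_n)$ is uniformly bounded, then $L(\liminf v_n)\ge\liminf Lv_n$.*

*Proof.* For (i), distinguish the cases $v(s)\le b$ and $v(s)>b$. In (ii) we have $\inf v\ge-(1-\beta)b+\beta\inf v$. For (iii), apply Fatou's lemma to $v_n(s)=Lv_n(s,a)+\beta\int q(s,a,dt)v_n(t)$. ∎

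**Theorem 8.** *For $0\le M<\infty$, the program $(\text P^k)$ with the additional restriction $\psi\le M$ is solvable, and its value is*
$$t_M=\sup_\pi\big(V_\pi-Me(\nu_\pi)\big).$$
*The infimum of $(\text P^k)$ over bounded $\psi$ equals $\lim_{\varepsilon\downarrow0}\sup\{V_\pi:e(\nu_\pi)\le\varepsilon\}$.*

*Proof.* A feasible pair with $\psi\le M$ satisfies
$$V_\pi\le\int v\,dp+\int\psi\,d(\nu_\pi k)\le\int v\,dp+\int\psi\,d\mu+Me(\nu_\pi).$$
So the value is at least $t_M$.

Let $\mathcal K$ be the set of $g\in F$ such that
$$g\le L_0v+k\psi-(1-\beta)\int\psi\,d\mu \tag{4.1}$$
for some $v\in E$ and measurable $\psi:Y\to[0,M]$. This set is convex, solid, and stable under addition of $L_0u$. We show that it is a Fatou set.

Let $g_n\uparrow g\in F$, where $g_n$ satisfies (4.1) with $(v_n,\psi_n)$. Any convex combination of the pairs with indices $\ge n$ also serves for $g_n$. So we may assume that $\psi_n$ converges $\mu$-almost everywhere. Put $\psi=\limsup\psi_n$ at every point of $Y$. After adding constants we may also assume $\int v_n\,dp=0$. Then
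$$Lv_n\ge f_n:=g_n-k\psi_n+(1-\beta)\int\psi_n\,d\mu ,$$
and $|f_n|\le(1-\beta)b$ for some $b$ independent of $n$. By Lemma 7, $v=\liminf(v_n\wedge b)$ belongs to $E$ and
$$Lv\ge\liminf f_n\ge g-k\psi+(1-\beta)\int\psi\,d\mu .$$
The last step uses Fatou's lemma for $M-\psi_n$ and the measures $k(x,\cdot)$, and dominated convergence for $\mu$. Fatou's lemma also gives $\int v\,dp\le0$, so $L_0v\ge Lv$. Thus $g\in\mathcal K$.

Apply Theorem 4 with $f=r-(1-\beta)t_M$ and
$$G=\{M(k(\cdot,B)-(1-\beta)\mu(B)):B\in\mathcal B\}\subset\mathcal K .$$
Its hypothesis reads $V_\pi-t_M\le Me(\nu_\pi)$, which holds. Hence $f$ satisfies (4.1) with some $(v,\psi)$. Adding the constant $t_M-\int v\,dp-\int\psi\,d\mu$ to $v$ produces a feasible pair with objective value $t_M$.

Finally put $W(\varepsilon)=\sup\{V_\pi:e(\nu_\pi)\le\varepsilon\}$. Then
$$W(\varepsilon)-M\varepsilon\le t_M\le\max\{W(\varepsilon),\ \sup_\pi V_\pi-M\varepsilon\}.$$
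On the left let $\varepsilon\downarrow0$. On the right let $M\to\infty$ and then $\varepsilon\downarrow0$. ∎

Taking $k=0$, $\mu=0$ and using Lemma 3, we obtain Theorems 13 and 14 of [10] for arbitrary state spaces, together with equality in $\tau^*\le\tau$.

**Corollary 9.** *For $w=1$ and $J=\emptyset$, the programs* (P) *and* (D) *are solvable, and $\sup_\pi V_\pi=\tau^*=\tau=\sigma_0$.*

We now remove the relaxation from Theorem 8. Say that the model has an *idle action* if $a_0$ can be chosen with $k(s,a_0(s),\cdot)=0$ for all $s$, and fix such a choice. Nothing is assumed about the rewards and transitions under $a_0$. For $\gamma>0$ put
$$M_\gamma=\frac{\sup r-\inf r}{\gamma(1-\beta)}.$$

**Lemma 10.** *Suppose there is an idle action, and every $k(x,\cdot)$ consists of finitely many atoms, each of mass at least $\gamma$. Then $V_\pi-M_\gamma e(\nu_\pi)\le\tau^*$ for every policy $\pi$.*

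*Proof.* We reject decisions that use overloaded resources with a suitable probability, and stay idle after the first rejection.

Write $\nu=\nu_\pi=m\otimes\pi$. Let $\theta:Y\to[0,1]$ be a density of $\nu k\wedge\mu$ with respect to $\nu k$. Let $\Theta(x)$ be the least value of $\theta$ on the atoms of $k(x,\cdot)$, and $1$ if there are none. The function $\Theta$ is measurable, since $\{\Theta<t\}=\{x:k(x,\{\theta<t\})>0\}$ for $t\le1$. We have $\Theta\, k(\cdot,B)\le k(\theta1_B)$ and $\gamma(1-\Theta)\le k(1-\theta)$. Therefore
$$(\Theta\nu)k\le\mu,\qquad \int(1-\Theta)\,d\nu\le e(\nu)/\gamma . \tag{4.2}$$

Define
$$\pi'(s,da)=\Theta(s,a)\pi(s,da),\qquad m'=\sum_{n\ge0}\beta^np(\pi'q)^n,\qquad \nu'=m'\otimes\pi',$$
and $\rho(ds)=(1-\pi'(s,A))\,m'(ds)$. Since $m'\le m$, we have $\nu'\le\Theta\nu$ and $\rho(S)\le e(\nu)/\gamma$. The marginal of $\nu'$ is $m'-\rho$, and $m'=p+\beta\,\nu'q$. Hence $\int Lu\,d\nu'=\int u\,d(p-\rho)$ for $u\in E$.

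Let $\nu''$ be the occupation measure of the policy $a_0$ with initial measure $\rho$. Then $\nu''k=0$ and $\nu'+\nu''$ satisfies (1.1). By (4.2), $\nu'+\nu''$ is feasible. The nonnegative measures $\nu-\nu'$ and $\nu''$ both have mass $\rho(S)/(1-\beta)$. Consequently
$$V_\pi-\tau^*\le\int r\,d(\nu-\nu')-\int r\,d\nu''\le M_\gamma\, e(\nu).\qquad∎$$

**Theorem 11.** *Suppose there is an idle action, and every $k(x,\cdot)$ is concentrated on a finite set. Then $(\text P^k)$ has an optimal solution $(v,\psi)$ with $\psi$ $\mu$-integrable, and its value is $\tau^*$. If all atoms of the measures $k(x,\cdot)$ have mass at least $\gamma>0$, one can take $\psi\le M_\gamma$.*

*Proof.* The idle policy is feasible, so $\tau^*$ is finite. If the atoms have mass at least $\gamma$, Lemma 10 gives $t_{M_\gamma}=\tau^*$, and Theorem 8 applies.

In general let $D_n$ be the set of $x\in D$ with
$$k\big(x,\{y:k(x,\{y\})<1/n\}\big)=0 .$$
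These sets are measurable, because $(x,y)\mapsto k(x,\{y\})$ is jointly measurable. They contain the graph of $a_0$ and increase to $D$. Apply the case already treated to the model restricted to $D_n$. This gives pairs $(v_n,\psi_n)$ with
$$Lv_n+k\psi_n\ge r\ \text{ on }D_n,\qquad \int v_n\,dp+\int\psi_n\,d\mu\le\tau^* . \tag{4.3}$$

Put $b=\sup|r|/(1-\beta)$. The idle action and Lemma 7(ii) give $v_n\ge-b$. By Lemma 7(i) we may assume $v_n\le b$. Also $\int\psi_n\,d\mu\le\tau^*+b$. Convex combinations of the pairs with indices $\ge n$ still satisfy (4.3), so we may assume that $\psi_n$ converges $\mu$-almost everywhere.

Put $v=\liminf v_n$ and $\psi=\limsup\psi_n$. Since $k\psi_n(x)$ is a finite sum, $\limsup k\psi_n\le k\psi$. By Lemma 7(iii), $(v,\psi)$ is feasible on all of $D$. By Fatou's lemma its objective value is at most $\tau^*$. ∎

*Remark.* Borel excessive majorants and total variation closures of sets of attainable distributions occur in the theory of analytic gambling houses, which draws on work of Mokobodzki; see Dellacherie and Meyer [8] and Maitra and Sudderth [17]. For SB-spaces, Corollary 9 is within reach of that theory, and we do not claim it as new. For the static transport problem, the counterpart of Theorem 11 is Kellerer's duality theorem [14]. The counterpart of the last formula in Theorem 8 is the relaxed duality of Beiglböck, Léonard and Schachermayer [3].

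## 5. The Need for the Closure and for the Hypotheses

One may hope that a fixed number of closure steps suffices in Theorem 5, at least for simple models. This is not so.

**Theorem 12.** *For every countable ordinal $\xi$ there is a model with countable $S$ and $A$, deterministic transitions, $w=1$ and a single constraint, for which $\tau^*=0$ and $\sigma_\xi=1$.*

*Proof.* Let $\mathbb N^{<\mathbb N}$ be the set of finite sequences of positive integers. Put
$$S=\mathbb N^{<\mathbb N}\cup\{\Delta\},\qquad A=\mathbb N\cup\{0\},\qquad D=(\mathbb N^{<\mathbb N}\times\mathbb N)\cup\{(\emptyset,0),(\Delta,0)\}.$$
The process starts at the empty sequence $\emptyset$. An action $a\in\mathbb N$ appends $a$ to the state, and the action $0$ leads to $\Delta$. The reward is $1$ on $\{\emptyset\}\times\mathbb N$ and $0$ elsewhere.

Let $\mathrm{Tr}$ be the Polish space of nonempty trees $T\subset\mathbb N^{<\mathbb N}$. Let $\mathrm{WF}$ be the set of trees without an infinite branch. It is complete coanalytic, and so not analytic ([13], Sections 27.A and 32.B). For $T\in\mathrm{Tr}$ impose the constraint $\int c_T\,d\nu\le0$, where $c_T(s,a)=1$ if $s\in\mathbb N^{<\mathbb N}\setminus T$, and $c_T(s,a)=0$ otherwise.

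A feasible policy almost surely never leaves $T\cup\{\Delta\}$. Hence $\tau^*=0$ for $T\in\mathrm{WF}$. For $T\notin\mathrm{WF}$, following a branch gives $\tau^*=1$. The pair $v=1_{\{\emptyset\}}$, $\lambda=0$ shows that $\sigma_0\le1$ for every $T$.

Write $\mathcal K_\xi^T$ for the cones belonging to $T$. For countable $\xi$ the set
$$R_\xi=\{(T,g)\in\mathrm{Tr}\times\mathbb R^D:g\in\mathcal K_\xi^T\}$$
is analytic. Indeed, $R_0$ is the projection of a Borel set of quadruples $(T,g,v,\lambda)$. The set $R_{\xi+1}$ is the projection of the analytic set of all $(T,g,g_1,g_2,\dots)$ with $g$ bounded, $g_n\uparrow g$, and $(T,g_n)\in R_\xi$ for all $n$. At limit ordinals we have countable unions.

The set of trees with $\sigma_\xi<1$ is the union, over rational $t<1$, of the sets $\{T:(T,r-(1-\beta)t)\in R_\xi\}$. So it is analytic. By Lemma 3 it is contained in $\mathrm{WF}$, and it must therefore be a proper subset. Any other $T\in\mathrm{WF}$ gives the required model. ∎

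*Remark.* The obstruction is not peculiar to the cones $\mathcal K_\xi$. Since $\mathrm{WF}$ is not analytic, there are no SB-space $Z$ and Borel set $C\subset\mathrm{Tr}\times Z$ such that $\tau^*\le0$ holds exactly when $(T,z)\in C$ for some $z$. Thus no system of multipliers $z\in Z$ with a Borel feasibility test certifies the optimum in all these models.

The models also show that Theorem 11 needs the idle action. Take $Y$ to be one point, $k=c_T$ and $\mu=0$. As $v$ is bounded and $c_T$ takes only the values $0$ and $1$, the multiplier $\psi=\infty$ can be replaced by a finite one. So $(\text P^k)$ has the value $\sigma_0$.

In the remaining examples $S$ is a single point and $w=1$. Then $L_0=0$, and every measure on $A$ of mass $1/(1-\beta)$ is an occupation measure. Each action space contains an action $*$ at which the reward and the constraint functions vanish.

**Example 1** (Theorem 5 fails for uncountably many constraints). Let $A=[0,1]\cup\{*\}$ and $r=1$ on $[0,1]$. Require $\nu(N)\le0$ for every closed nowhere dense $N\subset[0,1]$. Every finite measure on $[0,1]$ is carried by a meagre set, so $\tau^*=0$. By induction, every member of $\mathcal K_{\omega_1}$ is nonpositive on a comeagre subset of $[0,1]$. Hence $\sigma_\xi=1/(1-\beta)$ for all $\xi$.

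**Example 2** (Theorem 11 fails for countable supports). Let $A=\mathbb N\cup\{*\}$, $Y=\mathbb N$ and $r=1$ on $\mathbb N$. For $a,y\in\mathbb N$ put
$$k(a,\{y\})=2^{-y}1_{\{y\ge a\}},\qquad \mu(\{y\})=\frac{2^{-y}}{2(1-\beta)}.$$
The constraint says $\nu(\{1,\dots,y\})\le1/(2(1-\beta))$ for all $y$, so $\tau^*=1/(2(1-\beta))$. If $\psi$ is $\mu$-integrable, then $k\psi(a)\to0$ as $a\to\infty$. Hence $(\text P^k)$ has the value $1/(1-\beta)$.

**Example 3** (Theorem 8 fails for signed kernels). The category argument is in the spirit of Blackwell [4]. Let $Y$ be the Cantor space of subsets of $\mathbb N$, and let $\mu=0$. Besides $*$ there are two kinds of actions:

- every $y\in Y$, with $r=1$ and $k=\delta_y+\delta_{\mathbb N\setminus y}$;
- every triple $(y_1,y_2,y_3)$ with finite pairwise intersections, with $r=-1$ and $k=-\delta_{y_1}-\delta_{y_2}-\delta_{y_3}$.

For $\psi_n(y)=1_{\{n\in y\}}$ we have $\limsup(r-k\psi_n)\le0$ and $\int k\psi_n\,d\nu\le e(\nu)$. By Fatou's lemma $\int r\,d\nu\le e(\nu)$. Thus $t_M=0$ for $M\ge1$.

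Now let $\psi$ be bounded and measurable, with $t+k\psi\ge r$, where $t=(1-\beta)v$. The set $W=\{\psi\ge(1-t)/2\}$ contains $y$ or $\mathbb N\setminus y$ for each $y$, so it is not meagre. Being Borel, it contains $\bigcap_nU_n$ for some dense open subsets $U_n$ of one cylinder.

Start three binary sequences with the word defining this cylinder. For each $n$ and each $i\le3$ in turn, extend the $i$-th word until its cylinder lies in $U_n$, and pad the other two with zeros to the same length. This yields $y_1,y_2,y_3\in W$ with finite pairwise intersections. Hence $t+1\ge3(1-t)/2$, that is, $t\ge1/5$. So the primal value is at least $1/(5(1-\beta))$ for every $M$.
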